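# What Cross-Validation Adds to the Training Error of Support Vector Machine Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-validated error and the training error of a support vector machine (SVM) with a finite-dimensional kernel are known to agree to first order. We determine their difference, which is the correction that cross-validation is run to obtain. The training error has bias $-\tau/n+o(1/n)$ for an explicit constant $\tau$. With a fixed number of folds, the correction has the larger order $n^{-3/4}$ and takes the wrong sign with probability tending to one half. With leave-one-out, the number of additional mistakes converges without normalization to a mixed Poisson law with mean $\tau$. The mixing arises because the rescaled effect of deleting an observation does not converge to the value given by the influence function. Its limit is a random field, built from a Poisson process of hyperplanes, whose *mean* is exactly that value. Finally, we show that perturbation-resampling estimates $\tau$ consistently. Two examples are worked out in closed form.

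**Keywords:** cross-validation, influence function, perturbation-resampling, Poisson hyperplane process, support vector machine

## 1. Introduction

The accuracy of an SVM is usually reported through cross-validation, because the training error is optimistic. Jiang, Zhang and Cai (2008) proved that, for a fixed number of folds, the two estimates differ by $o_p(n^{-1/2})$. Their confidence interval accordingly takes its center from cross-validation and its width from random perturbations of the training error. The whole benefit of cross-validating therefore lies in a remainder that their theory discards. It is natural to ask what this remainder is, and whether it measures the bias it is meant to remove.

For smooth losses the answer is classical. Deleting an observation moves the estimate by its influence function divided by $n$, and the leave-one-out correction is asymptotically a deterministic trace divided by $n$ (Stone, 1977). Giordano et al. (2019) give finite-sample bounds for the influence approximation. For misclassification rates, McLachlan (1976) and Efron (1986) approximated the bias of the training error in normal discrimination and in logistic regression. These arguments do not cover the SVM, for which neither the fitting loss nor the evaluation loss is smooth.

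The Bahadur representation of Koo et al. (2008) and the central limit theorems of Bayle et al. (2020) and Austern and Zhou (2025) do not resolve effects of order $1/n$. Vapnik and Chapelle (2000) bound the leave-one-out error, and evaluate it under the assumption that deletion leaves the support vectors unchanged. Pintelas (2027) shows that piecewise linear losses inflate the variance of cross-validation in regression with proportionally many Gaussian covariates. The closest precedent we know for the phenomenon studied here is the sample median, whose jackknife is governed by a few random spacings (Efron, 1982). That calculation relies on ordering the data.

| Correction to the training error | Order | Limit after rescaling |
|---|---|---|
| Fixed number of folds | $n^{-3/4}$ | symmetric mixed normal |
| Folds of fixed size $m$ | $n^{-1}$ | mean $\tau$, variance at least of order $\sqrt m$ |
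| Leave-one-out | $n^{-1}$ | mixed Poisson, mean $\tau$, variance above $\tau$ |
| Perturbation-resampling | $n^{-1}$ | the constant $\tau$ |

Table 1: Four corrections for a bias of size $\tau/n$.

We establish the results in Table 1 by describing the SVM objective within distance $O(1/n)$ of its minimizer, with no parametric model for the data. Several tools are borrowed. Summing over the possible vertices of a piecewise linear objective and applying a local limit theorem is the method of Bassett and Koenker (1978), whose argument already contains the determinantal weight of a vertex. The invariance behind our mean identity is in the spirit of Palm theory (Thorisson, 2000). The rate $n^{-3/4}$ is that of Kiefer (1967), and our estimator of $\tau$ is a weighted form of the bootstrap optimism of Efron (1983). To our knowledge, the limiting field, its exact mean, and the resulting limit and consistency theorems are new.

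## 2. The Cross-Validation Gap of SVM Classifiers

This section fixes the notation and defines the quantity to be studied.

### 2.1 Notation and Regularity Conditions

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $Y\in\{-1,1\}$. Let $\Phi$ be a feature map into $\mathbb R^{p-1}$, $p\ge2$, and put $Z=Y(\Phi(X)',1)'$. Thus $|Z|\ge1$, and the last coordinate of $Z$ is $\pm1$. For $\theta=(w',b)'$, consider

$$L_n(\theta)=\sum_{i=1}^nG_i[1-\theta'Z_i]_++\frac{|w|^2}{2C}.\tag{1}$$

The cost $C$ is fixed and is the same in every fit. *Unit weights* $G_i=1$ give the SVM $\hat\theta$. Independent standard *exponential weights* give the perturbed fit $\theta^*$, whose dual variables have upper bounds $CG_i$. Ties are resolved by taking the minimizer of least norm. Write

$$\ell_\theta(z)=I(\theta'z\le0),\qquad e(\theta)=E\ell_\theta(Z),\qquad M_\theta(z)=zI(\theta'z<1).$$

Let $\theta_0$ minimize $E[1-\theta'Z]_+$. We assume the following throughout.

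**(C1)** $\Phi(X)$ has moments of all orders and gives probability zero to every affine hyperplane.

**(C2)** For $(\theta,t)$ near $(\theta_0,0)$ or $(\theta_0,1)$, there are finite measures $\mu_{\theta,t}$ with $P(\theta'Z\in dt,Z\in dz)=dt\,\mu_{\theta,t}(dz)$. For every continuous $\phi$ of polynomial growth, $\int\phi\,d\mu_{\theta,t}$ is finite and continuous in $(\theta,t)$.

**(C3)** With $\mu_0=\mu_{\theta_0,0}$ and $\mu_1=\mu_{\theta_0,1}$, the matrix $H=\int zz'\mu_1(dz)$ is positive definite, and $\mu_0\ne0$.

The measures $\mu_0$ and $\mu_1$ describe the data on the decision boundary and on the margin, and $H$ is the Hessian of the hinge risk. For the linear kernel, the conditions hold if $w_0\neq0$ and both classes have positive, continuous, exponentially decaying densities. For polynomial kernels, (C1) and (C2) hold for continuous, compactly supported densities when $0$ and $\pm1$ are regular values of the limiting prediction function. The vector $M=M_{\theta_0}(Z)$ has mean zero, and its covariance $\Sigma$ is positive definite by (C1).

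### 2.2 The Gap and the Optimism Constant

We use misclassification rates, which are half the absolute errors of Jiang et al. (2008). The prediction error is $D_0=Ee(\hat\theta)$, and the training error is $\hat D=n^{-1}\sum_i\ell_{\hat\theta}(Z_i)$. Split the sample at random into $K$ folds $I_j$ of size $m=n/K$. Let $\hat\theta_{(-j)}$ be the fit without $I_j$, and $\hat{\mathcal D}$ the cross-validated error. The *gap* is the integer

$$N=n(\hat{\mathcal D}-\hat D)=\sum_{j=1}^K\sum_{i\in I_j}\{\ell_{\hat\theta_{(-j)}}(Z_i)-\ell_{\hat\theta}(Z_i)\}.\tag{2}$$

It will be compared with the constant

$$\tau=\int z'H^{-1}z\,\mu_0(dz)>0.\tag{3}$$

## 3. Large Sample Behavior of the Gap

We first describe how the SVM responds to the deletion of one observation. We then give the limit laws of the gap and a consistent estimator of $\tau$.

### 3.1 The Response Field

At scale $1/n$, each observation close to the margin contributes a visible kink to (1). Define

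$$\kappa(t,x)=[t-x]_+-[t]_++xI(t>0).$$

For $t\ne0$, this equals $|x-t|$ if $t$ lies between $0$ and $x$, and vanishes otherwise. Let $\nu$ be the product of $\mu_1$ and the law of a weight. Let $\Pi$ be a Poisson process of triples $(t,z,g)$ with intensity $dt\,\nu(dz,dg)$. Each triple represents the hyperplane $\{u:u'z=t\}$.

Put $\mathbb L=\mathbb R^{p-1}\times\mathbb Z$ for unit weights and $\mathbb L=\mathbb R^p$ for exponential weights. Write $ds$ for Haar measure on $\mathbb L$, with counting measure on the integer factor. Independently of $\Pi$, draw a *basis* $(z_j,g_j)_{j\le p}$ and a vector $s\in\mathbb L$ from

$$\frac{|\det(z_1,\dots,z_p)|}{p!\det H}\,I(s\in\mathcal P)\,ds\prod_{j=1}^p\nu(dz_j,dg_j),\qquad \mathcal P=\Big\{\sum_j\alpha_jz_j:0<\alpha_j<g_j\Big\}.\tag{4}$$

Let $\omega$ consist of the basis, $s$ and $\Pi$. Define

$$\Gamma(u)=\sum_{\Pi}g\,\kappa(t,u'z),\qquad F(u)=s'u+\sum_{j=1}^pg_j[-u'z_j]_++\Gamma(u).\tag{5}$$

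The *response field* is $U(v)=\operatorname{argmin}_u\{F(u)-v'u\}$, for $v\in\mathbb L$.

Let $\hat\theta_{-i}$ be the SVM without observation $i$. **Theorem 1** of Appendix A and **Theorem 2** of Appendix B show that

$$n(\hat\theta_{-i}-\hat\theta)\Rightarrow U(-M),\qquad EU(v)=H^{-1}v,$$

where $U$ is independent of $M$. The influence function predicts the value $-H^{-1}M$. This prediction is exactly right on average, but its error has the same order as the effect itself. All deletions share one realization of $U$, so averaging over the sample does not remove the randomness. In particular, the jackknife covariance estimator is inconsistent.

### 3.2 Limit Laws for the Gap

Suppose that the fold size $m$ is fixed. Let $S$ be a sum of $m-1$ independent copies of $M$, independent of $\omega$, and put

$$\Lambda^\pm=\int E\big\{[\mp z'U(-z-S)]_+\,\big|\,\omega\big\}\,\mu_0(dz).\tag{6}$$

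In **Theorem 3** of Appendix C, we prove that $N$ converges, with all moments, to a difference of conditionally independent Poisson variables with means $\Lambda^+$ and $\Lambda^-$. The limit has mean $\tau$ for every $m$, and $\Lambda^-=0$ for leave-one-out. The same theorem identifies the bias:

$$D_0-E\hat D=\tau/n+o(1/n).\tag{7}$$

The variance of the limit grows with $m$, and for a fixed number of folds the fluctuations dominate. **Theorem 4** of Appendix D shows, under one further smoothness condition, that $n^{-1/4}N$ then has a symmetric mixed normal limit. Five-fold or ten-fold cross-validation thus reports *fewer* mistakes than the training sample with probability tending to $1/2$.

### 3.3 Perturbation-Resampling Procedure for Estimating the Bias

The perturbed fits used for the width of a confidence interval also determine the bias. Given $B$ independent vectors of exponential weights and their fits $\theta^*_r$, define

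$$\hat\tau=\frac1B\sum_{r=1}^B\sum_{i=1}^n(1-G_{ri})\{\ell_{\theta_r^*}(Z_i)-\ell_{\hat\theta}(Z_i)\}.\tag{8}$$

By **Theorem 5** of Appendix E, $\hat\tau\to\tau$ in mean square when $B\ge n^{1/2+\epsilon}$. Although (3) involves two surface densities, no bandwidth is required.

**Algorithm 1** Bias Correction by Perturbation-Resampling

1. Train the SVM and record which observations it misclassifies.
2. For $r=1,\dots,B$, draw exponential weights, retrain with dual bounds $CG_{ri}$, and record the misclassified observations.
3. Compute (8) and report $\hat D+\hat\tau/n$.

## 4. Examples

We evaluate the limits for normal classes, the type of model simulated by Jiang et al. (2008).

### 4.1 Example with Two Normal Classes

Let the labels be equally likely, let $X$ given $Y$ be $N(Y\delta,I_d)$ with $\delta\ne0$, and use the linear kernel. By symmetry, $b_0=0$ and $w_0$ is parallel to $\delta$. Let $\pi$ be the density of $\theta_0'Z$. Take as coordinates $\theta_0'Z$, the components of $YX$ orthogonal to $\delta$, and $Y$. These are independent, so $H=\pi(1)I_{d+1}$ and $\int zz'd\mu_0=\pi(0)\operatorname{diag}(0,I_d)$. Hence

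$$\tau=d\,\pi(0)/\pi(1).$$

### 4.2 Example with an Explicit Leave-One-Out Law

Now take $d=1$. The measure $\mu_1$ puts mass $\pi(1)/2$ on each of $z_\pm=(1,\pm1)'$, and $\mu_0$ puts mass $\pi(0)/2$ on each of $\pm(z_+-z_-)/2$. The basis is $\{z_+,z_-\}$, and $s=\alpha(z_++z_-)$ with $\alpha$ uniform on $(0,1)$.

In the coordinates $u'z_\pm$, $F$ is a sum of two functions of one variable. Each has slopes $\alpha-1$ and $\alpha$ on the two sides of zero, and its slope increases by one at the points of its own Poisson process of rate $\pi(1)/2$.

Deleting a boundary point adds $1/2$ to the slopes of one function and subtracts $1/2$ from those of the other. Exactly one minimizer then moves, to the neighboring Poisson point. The two kinds of boundary point move different coordinates. Therefore $\Lambda^+$ is $\tau/2$ times a sum of two independent standard exponentials, and the leave-one-out gap is asymptotically negative binomial:

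$$P(N=k)\to\frac{4(k+1)\tau^k}{(2+\tau)^{k+2}},\qquad k=0,1,\dots$$

## 5. Discussion

We have identified the remainder in the first-order equivalence between cross-validation and the training error. Leave-one-out matches the bias in mean, a fixed number of folds adds a symmetric term of larger order, and perturbation-resampling recovers the bias consistently. This gives an asymptotic counterpart, for the hinge loss, to the finding of Efron (2004) that covariance penalties are less variable than cross-validation.

All these corrections are smaller than the sampling error of order $n^{-1/2}$. They leave first-order confidence intervals intact, and our results do not rank the corrected estimators by mean squared error. We have not treated growing dimension, or the case in which both $K$ and $n/K$ diverge.

## Appendix A. Mean of the Response Field

In the appendices, $c$ and $c_0$ denote small positive constants. A bound containing an exponent $a$ holds for every fixed $a>0$.

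**Theorem 1** For either choice of weights, (4) is a probability distribution. For each $v\in\mathbb L$, $U(v)$ is almost surely unique and $EU(v)=H^{-1}v$. If $v\ne0$, then $P\{U(v)=H^{-1}v\}=0$.

**Proof.** *Normalization.* The Haar measure of $\mathcal P\cap\mathbb L$ equals the volume $|\det(z_1,\dots,z_p)|\prod_j g_j$ of $\mathcal P$. To see this for unit weights, write $\mathcal P$ as a union of translates of the segment $(0,1)z_1$. The last coordinate changes by one along each segment, so almost every segment meets $\mathbb L$ once. Both quantities thus equal the volume of the projection of $\mathcal P$ along $z_1$ onto $\mathbb R^{p-1}\times\{0\}$. The Cauchy–Binet identity $\int\det^2d\mu_1^{\otimes p}=p!\det H$ now shows that (4) has mass one.

*Growth.* Choose small open balls $O_1,\dots,O_p$ around linearly independent points in the support of $\mu_1$. There is $c_0$ such that, for every $u$, some $j$ and some sign satisfy $\pm u'z\ge2c_0|u|$ on $O_j$. Consider the $2p$ sets

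$$\{(t,z,g):z\in O_j,\ 0<\pm t<c_0r,\ g\ge1\}.\tag{9}$$

If each contains at least $q$ points of $\Pi$, then $\Gamma(u)\ge c_0qr$ for $|u|=r$. The counts are Poisson with means proportional to $r$. Hence $\min_{|u|=r}\Gamma(u)\ge cr^2$ outside an event of probability $O(e^{-cr})$.

Put $R(\beta)=\sup\{|u|:\Gamma(u)\le\beta|u|\}$. By convexity, $P\{R(\beta)>r\}=O(e^{-cr})$ for $r>\beta/c$. Since $F\ge\Gamma$ and $F(0)=0$, minimizers exist and satisfy

$$|U(v)|\le R(|v|),\qquad ER(\beta)^a=O(1+\beta^a).\tag{10}$$

*Invariance.* Give the pair $(\Pi,\sigma)$ the infinite measure $\mathbb M$ that is the product of the Poisson law and Haar measure on $\mathbb L$. Let $\Gamma_\sigma(u)=\Gamma(u)+\sigma'u$. For every $x$,

$$\Gamma_\sigma(x+u)-\Gamma_\sigma(x)=s'u+\sum_\Pi g\,\kappa(t-x'z,u'z),\qquad s=\sigma+\sum_\Pi gz\{I(t>0)-I(t>x'z)\}.\tag{11}$$

The last sum is finite and belongs to $\mathbb L$. The point $x$ is a minimizer exactly when $s\in\sum_j[0,g_j]z_j$, the sum being over the hyperplanes through $x$.

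Almost surely, hyperplanes with a common point have linearly independent normals. Suppose that a minimizer lies on fewer than $p$ hyperplanes, or that $s\in\partial\mathcal P$. Then $\sigma$ belongs to one of countably many translates of spans of fewer than $p$ normals. These sets are Haar-null, because $p\ge2$ and every normal has nonzero last coordinate. So, $\mathbb M$-almost everywhere, the minimizer $x$ lies on exactly $p$ hyperplanes, has $s\in\mathcal P$, and is unique. Then (11) has the form (5) for a configuration $\omega$.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) evaluates an expected sum over $p$-tuples of distinct Poisson points by integrating the tuple against the intensity, with the other points forming an independent copy of the process. Apply it to the hyperplanes through $x$. Substitute $t_j=x'z_j$, with Jacobian $|\det(z_1,\dots,z_p)|$, and replace $\sigma$ by its translate $s$. The shift $t\mapsto t-x'z$ preserves the Poisson law. It follows that the image of $\mathbb M$ under $(\Pi,\sigma)\mapsto(x,\omega)$ is

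$$\det H\;dx\,P(d\omega).$$

The map $\sigma\mapsto\sigma-v$ preserves $\mathbb M$. Hence $U(v)$ is almost surely unique and lies on $p$ hyperplanes. In the new coordinates, this map is $(x,\omega)\mapsto(x+U(v),\mathcal T_v\omega)$, where $\mathcal T_v\omega$ is the configuration of $F(u)-v'u$ seen from its minimizer. For a unit cube $Q$ and any event $A$,

$$P(\mathcal T_v\omega\in A)=\int P\{x+U(v)\in Q,\ \mathcal T_v\omega\in A\}\,dx=P(\omega\in A).$$

Thus $\mathcal T_v$ preserves the law of $\omega$.

*The mean.* Tilting $k$ times gives $U(kv)=\sum_{j=0}^{k-1}U(v)\circ\mathcal T_v^j$, so $EU(kv)=kEU(v)$. On the other hand, $E\Gamma(u)=u'Hu/2$ and $\operatorname{var}\Gamma(u)=O(|u|^3)$. Hence $k^{-2}F(ku)\to u'Hu/2$ in probability, and convexity gives $U(kv)/k\to H^{-1}v$ in probability. This sequence is uniformly integrable by (10), which proves the identity.

Finally, $U(v)$ is either zero or lies on a hyperplane of $\Pi$, whereas a fixed point almost surely lies on none. ■

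## Appendix B. Local Limit of the SVM Objective

We use three tools. First, (C2) and Markov's inequality give, for $l\in\{0,1\}$ and uniformly in $\theta$ near $\theta_0$,

$$E\{|Z|^aI(|\theta'Z-l|\le\epsilon|Z|^2)\}=\int O(1\wedge\epsilon^2t^{-2})\,dt+O(\epsilon^2)=O(\epsilon).\tag{12}$$

Call $\{(t,z):|t|\le k|z|^2\}$ a *window*. By the same domination, as $\epsilon\to0$ and $\theta\to\theta_0$, the law of $((\theta'Z-l)/\epsilon,Z)$ divided by $\epsilon$ converges to $dt\,\mu_l(dz)$ on each window, weakly and with all moments. This argument, applied at any $\theta$ near $\theta_0$, also yields

$$\nabla EM_\theta(Z)=-\int zz'd\mu_{\theta,1},\qquad\nabla e(\theta)=-\int z\,d\mu_{\theta,0}.$$

Second, for a class of VC type with envelope $\bar f$ and for $a\ge2$, the supremum of the empirical process has $L^a$ norm $O(\|\bar f\|_a)$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Third, we need a local limit theorem. Let $\zeta_n\Rightarrow\zeta$ in $\mathbb R^{q_1}\times\mathbb Z^{q_2}$, with bounded third moments, and put $q=q_1+q_2$. Suppose that $|Ee^{i\eta'\zeta}|<1$ unless $\eta\in\{0\}\times2\pi\mathbb Z^{q_2}$. Let $V_n$ be a sum of $n$ independent copies of $\zeta_n$, and let $\varphi$ be the centered normal density with the covariance of $\zeta$. For continuous $\psi$ of compact support,

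$$\sup_x\Big|n^{q/2}E\psi(V_n-x)-\varphi\Big(\frac{x-EV_n}{\sqrt n}\Big)\int\psi\Big|\to0,\tag{13}$$

where $x$ ranges over the group.

For a fixed law, this is due to Stone (1967), and the usual proof covers arrays. Indeed, on compact subsets of $\mathbb R^{q_1}\times[-\pi,\pi]^{q_2}$, the characteristic functions are eventually bounded in modulus by $e^{-c|\eta|^2}$. Fourier inversion and dominated convergence give (13) for integrable $\psi$ with compactly supported transform. The general case follows by approximation from above and below.

The hypothesis holds for $M$ on $\mathbb R^{p-1}\times\mathbb Z$. Since $M$ has an atom at zero, modulus one forces $\eta'M\in2\pi\mathbb Z$ almost surely, and (C1) gives the claim. The hypothesis also holds for $GM$ on $\mathbb R^p$ and for $(G^{(1)}M,G^{(2)}M)$ on $\mathbb R^{2p}$, with independent exponential weights.

Now let $\hat\theta$ minimize (1) for either choice of weights, and put $T_i=n(1-\hat\theta'Z_i)$. With $u_w$ denoting the first $p-1$ coordinates of $u$, direct calculation gives

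$$F_n(u):=n\{L_n(\hat\theta+u/n)-L_n(\hat\theta)\}=s_n'u+\sum_iG_i\kappa(T_i,u'Z_i)+\frac{|u_w|^2}{2Cn},\tag{14}$$

where $s_n=(\hat w',0)'/C-\sum_iG_iM_{\hat\theta}(Z_i)\in\mathbb L$.

Call the fit *regular* if exactly $p$ observations have $T_i=0$, they are linearly independent, and $s_n$ lies in their open parallelepiped $\mathcal P$. Identity (14) is valid at any $\theta$, so a point with these properties is necessarily the unique minimizer. The *configuration* of a regular fit consists of this weighted basis in random order, the vector $s_n$, and the point processes

$$\{(T_i,Z_i,G_i):T_i\ne0\},\qquad\{(n\hat\theta'Z_i,Z_i)\}.$$

Convergence of these processes means convergence of their restrictions to every window.

**Lemma 1** The fit is regular with probability tending to one. Its configuration converges in distribution to $(\omega,\Pi_0)$, where $\Pi_0$ is an independent Poisson process with intensity $dt\,\mu_0(dz)$. Two fits to the same sample with independent exponential weights have asymptotically independent configurations.

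**Proof.** For linearly independent $Z_1,\dots,Z_p$, let $\theta$ solve $\theta'Z_j=1$, $j\le p$. Near $\theta_0$, the joint law of $\theta$ and these observations is

$$|\det z|\,\mu_{\theta,1}^{\otimes p}(dz)\,d\theta,\qquad z=(z_1,\dots,z_p).$$

To check this, integrate a continuous test function against $|\det(Z_1,\dots,Z_p)|\prod_j(2\epsilon)^{-1}I(|\theta'Z_j-1|\le\epsilon)\,d\theta$. This is a probability measure concentrating at the solution. Take expectations and let $\epsilon\to0$, using (C2).

Fix a window. Let $\phi$ be a continuous function of the restricted configuration, with $0\le\phi\le1$. Different bases give disjoint events. Writing $\theta=\theta_0+h/\sqrt n$, we obtain for every fixed $r$ and large $n$

$$E(\phi;\text{regular})\ge\binom np n^{-p/2}\int_{|h|\le r}\int|\det z|\,E\{\phi\,I(s_n\in\mathcal P)\}\,\mu_{\theta,1}^{\otimes p}(dz)\,dh.\tag{15}$$

In the inner expectation, the configuration is computed at the nonrandom point $\theta$. The weights and the other $n-p$ observations are independent with their original laws.

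Fix $h$. The observations in the margin and boundary windows converge to $\Pi$ and $\Pi_0$ by the Poisson limit for rare events. Condition on these observations. They contribute $O_p(1)$ to $s_n$. The other $n-O_p(1)$ vectors $G_iM_\theta(Z_i)$ are independent and identically distributed. Their law converges to that of $GM$, and by (12) their mean is $-Hh/\sqrt n+o(n^{-1/2})$.

By (13), $n^{p/2}$ times the conditional law of $s_n$ converges vaguely to $\varphi(Hh)\,ds$. This holds uniformly when the number and the contribution of the window points are bounded. The function $\phi|\det z|I(s\in\mathcal P)$ is nonnegative and lower semicontinuous. Fatou's lemma in (15), followed by $r\to\infty$, therefore gives

$$\liminf E(\phi;\text{regular})\ge E\phi(\omega,\Pi_0)\int\varphi(Hh)\det H\,dh=E\phi(\omega,\Pi_0).$$

Applying this to $1$, $\phi$ and $1-\phi$ proves the first two assertions.

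For two fits, sum over ordered pairs of disjoint bases, with local parameters $h_1,h_2$. By Fubini's theorem, almost every pair satisfies $(h_1-h_2)'z\ne0$ for $(\mu_0+\mu_1)$-almost all $z$. The two rescaled margins of $z$ differ by $\sqrt n(h_1-h_2)'z$. Hence an observation falls in windows of both fits with probability $o(1/n)$, and in the limit each basis avoids the windows of the other fit. The four point processes converge to independent Poisson processes.

Applying (13) in $\mathbb R^{2p}$ gives the limit $\varphi(Hh_1,Hh_2)\,ds_1ds_2$ for the two slopes. The normal factor times $(\det H)^2$ integrates to one over $(h_1,h_2)$. The lower bound is thus the expectation under the product of the two limit laws, and we conclude as before. ■

**Lemma 2** For either choice of weights and integers $1\le k\le k_n=\lfloor n^{1/4}\rfloor$, let $\mathcal E_k$ be the event that

(i) $|\hat\theta-\theta_0|\le k/\sqrt n$;

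(ii) $F_n(u)\ge ck^2$ whenever $|u|=k$;

(iii) at most $k^2$ observations satisfy $n|\hat\theta'Z_i|\le k|Z_i|^2$.

For a suitable $c$, $P(\mathcal E_k^c)=O(k^{-a})$, uniformly in $n$.

**Proof.** We may take $k$ large. If (i) fails, consider the point $\theta$ between $\theta_0$ and $\hat\theta$ at distance $k/\sqrt n$ from $\theta_0$. Every subgradient of $L_n$ there has nonpositive inner product with $\theta-\theta_0$. But $-(\theta-\theta_0)'EM_\theta\ge c|\theta-\theta_0|^2$. So the empirical process of $\{GM_\theta\}$ has supremum at least of order $k$, which has probability $O(k^{-a})$.

Cover the ball in (i) by $O(k^pn^{p/2})$ balls of radius $1/n$. Fix one, with center $\vartheta$, and suppose that it contains $\hat\theta$. Call an observation *near* if $n|\vartheta'Z_i-l|\le2k|Z_i|^2$ for $l=0$ or $l=1$. The other observations have $T_i\ne0$ and $M_{\hat\theta}=M_\vartheta$. Optimality therefore implies

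$$\Big|\sum_{\text{not near}}G_iM_\vartheta(Z_i)\Big|\le W:=1+\frac{|\theta_0|+1}{C}+\sum_{\text{near}}G_i|Z_i|.\tag{16}$$

By (12), $EW^{2p}=O(k^{2p})$.

If (iii) fails, there are more than $k^2$ near observations, although their expected number is $O(k)$. For (ii), note that directional derivatives at a minimizer are nonnegative, so $F_n(u)\ge\sum_{T_i\ne0}G_i\kappa(T_i,u'Z_i)$. As in (9), failure of (ii) then requires that one of the sets

$$\{Z\in O_j,\ G\ge1,\ c_0k/4<\pm n(1-\vartheta'Z)<c_0k/2\}$$

contain fewer than half its expected number of observations, provided $c$ is small. These expectations are of order $k$. Either failure thus implies an event $A$, determined by the near observations, with $P(A)=O(e^{-ck})$.

Condition on the near observations. At least $n/2$ others remain, except with probability exponentially small in $n$. By (13), inequality (16) then has conditional probability $O(W^pn^{-p/2})$. This is uniform in $\vartheta$ and $k$, since along any sequence of choices the summands converge in law to $GM$. Summing over the balls and using the Cauchy–Schwarz inequality gives a total of $O(k^{2p}e^{-ck/2})$. ■

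Suppose that a convex function differs from $L_n$ by a function with Lipschitz constant $\beta$, and let $\tilde\theta$ minimize it. Property (ii) gives

$$n|\tilde\theta-\hat\theta|<k\quad\text{on }\mathcal E_k\cap\{\beta<ck\}.\tag{17}$$

**Theorem 2** For unit weights and every fixed $q$,

$$\big(Z_i,\ n(\hat\theta_{-i}-\hat\theta)\big)_{i\le q}\Rightarrow\big(Z_i,\ U(-M_{\theta_0}(Z_i))\big)_{i\le q},$$

with $U$ independent of the $Z_i$. The jackknife covariance estimator of $\hat\theta$, multiplied by $n$, converges in distribution to the nonconstant random matrix $\operatorname{cov}\{U(-M)\mid\omega\}$.

**Proof.** By exchangeability, we may choose the $q$ indices at random. The empirical distribution converges, so the chosen observations are asymptotically independent copies of $Z$, independent of the configuration. Pass to an almost surely convergent representation.

Only points in the $k$th window contribute kinks to (14) on $|u|\le k$. Lemma 1 thus gives $F_n\to F$ locally uniformly. On compact sets, deleting a chosen observation eventually adds the linear function $u'M_{\hat\theta}(Z_i)$. The limiting minimizer is unique by Theorem 1, so convexity gives the first assertion.

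Since $q$ is arbitrary, the empirical distribution of all $n$ rescaled displacements converges in law to the conditional distribution of $U(-M)$ given $\omega$. By (17), each displacement exceeds $k\le k_n$ with probability $O(k^{-a})$, and with probability tending to one none exceeds $k_n$. Truncation now gives convergence of their sample covariance, which is the jackknife assertion.

The limit is not identically zero, since $U(0)=0$, $P(M=0)>0$ and $EU(v)=H^{-1}v$. Let $A_k$ be the event that each set in (9), with $r=1/k$, contains at least $k$ points. It has positive probability, and on it $R(\beta)\le1/k$ for $\beta<c_0k$. Conditioning on $A_k$ stochastically increases $\Pi$, and so decreases $R$. Consequently

$$E\{R(\beta)^a\mid A_k\}\le ER(\beta)^a,\qquad E\{R(\beta)^a\mid A_k\}\to0\quad(k\to\infty).\tag{18}$$

By (10) and dominated convergence, the limiting covariance is arbitrarily small with positive probability. It is therefore nonconstant. ■

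## Appendix C. Large Sample Distribution for Folds of Fixed Size

**Theorem 3** Let $m$ be fixed. Then $N\Rightarrow N^+-N^-$ with convergence of all moments, where, given $\omega$, the $N^\pm$ are independent Poisson variables with means (6). The limit has mean $\tau$ and variance at least $c\sqrt m$. For $m=1$, $\Lambda^-=0$ and $\Lambda^+$ is nonconstant, so the limiting variance exceeds $\tau$. Moreover, (7) holds.

**Proof.** Say that observation $i$ *flips* if its term in (2) is nonzero. We first show that flips occur only near the boundary. Put $q_i=n|\hat\theta'Z_i|/|Z_i|^2$, and let $\Delta_i$ be $n$ times the distance from $\hat\theta$ to the fit without the fold of $i$. Deleting that fold changes $L_n$ by a function with Lipschitz constant at most $\beta_i|Z_i|$, where $\beta_i$ is one plus the sum of the norms of the other members.

Work on the event $\mathcal E_k\cap\dots\cap\mathcal E_{k_n}\cap\{\max_i\beta_i|Z_i|<ck_n\}$, whose complement has probability $O(k^{-a})$. By (17),

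$$\Delta_i<k_n,\qquad\Delta_i<\max(k,\ \beta_i|Z_i|/c+1).$$

A flip requires $q_i|Z_i|\le\Delta_i$. A flip with $q_i>k$ therefore requires $q_i<k_n$ and $\beta_i>c(q_i-1)$.

For $k<j\le k_n$, at most $j^2$ observations have $q_i\in(j-1,j]$. Given the sample, the random partition makes $\beta_i>c(j-2)$ with probability at most $O(j^{-a})\,n^{-1}\sum_l|Z_l|^a$. Summing over $j$, and using that $a$ is arbitrary, yields

$$P(\text{some observation with }q_i>k\text{ flips})=O(k^{-a}),\qquad k\le k_n.\tag{19}$$

Together with (iii), this gives $P(|N|>k^2)=O(k^{-a})$. Since $|N|\le n$, all moments of $N$ are bounded.

It remains to count flips in a fixed window. By Lemma 1, its points converge to those of $\Pi_0$. Their fold-mates are a random sample of the data, and so become independent copies of $Z$. As in Theorem 2, a point $(t,z)$ contributes in the limit

$$I\{t+z'U(-z-S)\le0\}-I(t\le0),$$

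with its own copy of $S$. Ties have probability zero because the intensity in $t$ is Lebesgue measure. Given $\omega$, the marked points form a Poisson process. Integrating over $t$ and letting the window grow, which (19) permits, gives independent Poisson counts with means (6).

By Theorem 1, (10) and $ES=0$,

$$E(\Lambda^+-\Lambda^-)=\int E\{z'H^{-1}(z+S)\}\,\mu_0(dz)=\tau.$$

By Jensen's inequality, the limiting variance is at least

$$E(\Lambda^++\Lambda^-)\ge\int E|z'H^{-1}(z+S)|\,\mu_0(dz).$$

The integral is at least $\tau$ for every $m$, and is of order $\sqrt m$ by the central limit theorem.

For $m=1$, the inequalities $F(U(-z))+z'U(-z)\le0$ and $F\ge0$ give $\Lambda^-=0$. Also, $E(\Lambda^+\mid A_k)\to0$ by (18), while $E\Lambda^+=\tau>0$. Thus $\Lambda^+$ is nonconstant.

Finally, for leave-one-out,

$$n(D_0-E\hat D)=EN-E\big[n\{e(\hat\theta_{-1})-e(\hat\theta)\}\big].$$

The variable in brackets converges in distribution to $\nabla e(\theta_0)'U(-M)$. It is bounded by $n$, and by (17) it is $O(k)$ outside an event of probability $O(k^{-a})$ for $k\le k_n$. It is therefore uniformly integrable. Its mean tends to $-\nabla e(\theta_0)'H^{-1}EM=0$, which proves (7). ■

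## Appendix D. Large Sample Distribution for a Fixed Number of Folds

Put $\gamma=H^{-1}\nabla e(\theta_0)$. For $j\le K$, let $\xi_j\sim N(0,\Sigma/K)$, and let $\mathcal A_j,\mathcal B_j$ be continuous centered Gaussian processes on $\mathbb R^p$, vanishing at zero, with

$$\operatorname{var}\{\mathcal A_j(u)-\mathcal A_j(v)\}=\frac1K\int|z'(u-v)|\,d\mu_0,$$

$$\operatorname{var}\{\mathcal B_j(u)-\mathcal B_j(v)\}=\frac1K\int(\gamma'z)^2|z'(u-v)|\,d\mu_1.$$

All these objects are independent. Set $h=H^{-1}\sum_l\xi_l$ and $h_j=\frac K{K-1}H^{-1}\sum_{l\ne j}\xi_l$.

**Theorem 4** Let $K\ge2$ be fixed, and suppose that $\nabla e$ and $\nabla EM_\theta$ are Lipschitz near $\theta_0$. Then

$$n^{-1/4}N\Rightarrow\sum_j\{\mathcal A_j(h_j)-\mathcal A_j(h)\}+\frac1{K-1}\sum_j\sum_{l\ne j}\{\mathcal B_l(h_j)-\mathcal B_l(h)\}.\tag{20}$$

In particular, $P(\hat{\mathcal D}<\hat D)\to1/2$.

**Proof.** Let $\xi_{nj}=n^{-1/2}\sum_{i\in I_j}M_{\theta_0}(Z_i)$. For $\theta=\theta_0+u/\sqrt n$, let $\mathcal A_{nj}(u)$ and $\mathcal B_{nj}(u)$ be $n^{-1/4}$ times the centered sums over $I_j$ of $\ell_\theta-\ell_{\theta_0}$ and $\gamma'(M_\theta-M_{\theta_0})$.

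For bounded $u$, these differences multiplied by $n^{1/4}$ form classes of uniform VC type. By (12), their envelopes have second moment $O(1)$ and fourth moment $O(\sqrt n)$, and their increments have second moment $O(|u-v|)$. The window limit in Appendix B gives the stated covariances, and shows that the cross-covariances vanish. These facts verify the entropy, Lindeberg and continuity conditions of the central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22). Hence $(\xi_{nj},\mathcal A_{nj},\mathcal B_{nj})_j$ converges jointly, uniformly on compact sets.

Let $\hat h=\sqrt n(\hat\theta-\theta_0)$, and define $\hat h_j$ likewise from $\hat\theta_{(-j)}$. These are $O_p(1)$ by Lemma 2. By Lemma 1, $s_n=O_p(1)$ for each fit. Expanding this relation shows first that $(\hat h,\hat h_j)\Rightarrow(h,h_j)$ jointly with the processes. Multiplying it by $\gamma'$ gives

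$$\sqrt n\,\gamma'H\hat h=\sqrt n\sum_l\gamma'\xi_{nl}+n^{1/4}\sum_l\mathcal B_{nl}(\hat h)+O_p(1),$$

$$\frac{K-1}K\sqrt n\,\gamma'H\hat h_j=\sqrt n\sum_{l\ne j}\gamma'\xi_{nl}+n^{1/4}\sum_{l\ne j}\mathcal B_{nl}(\hat h_j)+O_p(1).$$

Sum the second equation over $j$, divide by $K-1$, and subtract the first. The terms in $\xi_{nl}$ cancel. Substituting the result into

$$N=n^{1/4}\sum_j\{\mathcal A_{nj}(\hat h_j)-\mathcal A_{nj}(\hat h)\}+\sqrt n\,\gamma'H\Big(\frac1K\sum_j\hat h_j-\hat h\Big)+O_p(1)$$

proves (20).

Given the $\xi_j$, the limit is centered normal with variance at least $K^{-1}\sum_j\int|z'(h_j-h)|\,d\mu_0$. This is almost surely positive, because $h_j-h$ has a nonsingular normal law and $\mu_0\ne0$. ■

## Appendix E. Consistency of the Perturbation-Resampling Procedure

**Theorem 5** If $B\ge n^{1/2+\epsilon}$ for some $\epsilon>0$, then $E(\hat\tau-\tau)^2\to0$.

**Proof.** Let $\bar\tau$ be the conditional mean of (8) given the sample. For independent standard exponentials $G$ and $\tilde G$, we have $E\{Gf(G)\}=Ef(G+\tilde G)$. Let $\theta^{*i}$ be the perturbed fit with $G_i$ replaced by $G_i+\tilde G_i$. Then

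$$\bar\tau=E(N^*\mid\text{sample}),\qquad N^*=\sum_i\{\ell_{\theta^*}(Z_i)-\ell_{\theta^{*i}}(Z_i)\}.$$

The proof of (19) applies to $N^*$ with exponential weights and $\beta_i=\tilde G_i$, so all moments of $N^*$ are bounded. In a fixed window, a boundary point $(t,z)$ contributes in the limit $I(t\le0)-I\{t+z'U(\tilde Gz)\le0\}$. Hence $N^*$ converges to a mixed Poisson variable. By Theorem 1, its mean is

$$\int E\{z'U(\tilde Gz)\}\,\mu_0(dz)=\tau.$$

Let $N_1^*$ and $N_2^*$ be computed from the same sample with independent weights. They are conditionally independent given the sample. By the last assertion of Lemma 1, they are also asymptotically independent unconditionally. Thus $E\bar\tau\to\tau$ and $E\bar\tau^2=E(N_1^*N_2^*)\to\tau^2$, so $\bar\tau\to\tau$ in mean square.

It remains to bound the Monte Carlo error. We may assume $\epsilon<1/2$. Put $\delta_n=n^{-1/2+\epsilon/2}$. By Lemma 2, both $\hat\theta$ and $\theta^*$ lie within $\delta_n$ of $\theta_0$ outside an event of probability $O(n^{-a})$, whose contribution is negligible. When they do, an inner sum in (8) is bounded by

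$$2\sup_{|\theta-\theta_0|\le\delta_n}\Big|\sum_i(1-G_i)\{\ell_\theta(Z_i)-\ell_{\theta_0}(Z_i)\}\Big|.$$

By (12) and the maximal inequality, this has second moment $O(n\delta_n)$. Therefore $E(\hat\tau-\bar\tau)^2=O(n\delta_n/B)\to0$. ■
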